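# A Linear-Algebra Proof That Injective Lifting Embeddings Are Bi-Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifting embedding evaluates a group-invariant map on finitely many equivariant linear images of its input. Chen proved that, for a finite group and a bi-Lipschitz base map, a lifting embedding that separates orbits on an invariant finite union of subspaces is bi-Lipschitz there. We prove this theorem with one orthogonal projection and the triangle inequality. The proof gives an explicit lower Lipschitz bound in terms of singular values, and it does not need the union to be invariant. It uses no stabilizers, limiting sequences, induction or polyhedral subdivisions. The same linear maps yield short proofs of the two accompanying orbit separation theorems, and lower the bound $mn+m+n$ in one of them to $mn+n$.

**Keywords:** finite group actions; bi-Lipschitz embeddings; orbit separation; singular values; sparse phase retrieval

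## 1. Introduction

Many signals are meaningful only up to a symmetry. A vector in real phase retrieval is determined at best up to sign, and a point cloud is unchanged when its points are relabeled. Such data belong to the orbit space $\mathcal V/G$ of a group acting by isometries on an inner product space. To compute with them, one looks for an invariant map into a Euclidean space that distinguishes orbits and distorts their distances by a bounded factor.

The lifting framework of Chen [1] builds such maps from an invariant map $f$ on a smaller space. Its main theorem [1, Theorem 3] says that stability follows from uniqueness: if $G$ is finite and $f$ is bi-Lipschitz, then a lift that separates orbits on an invariant finite union of subspaces is bi-Lipschitz on that union.

Results of this kind were known earlier for real phase retrieval [2,3], sorting embeddings [4] and coorbit embeddings [5,6]. The proof in [1] follows the method of Balan, Tsoukanis and Wellershoff [5,6]. It assumes that the lower bound fails, extracts convergent sequences, and repeatedly modifies them while controlling their stabilizers. This takes seven lemmas [1, Lemmas 5–11] and gives no value for the lower constant. For compact groups, Amir, Bendory, Dym and Edidin [7] prove stability of second moments on a union of subspaces, assuming uniqueness on the union of their pairwise sums. Anderson [8] obtains distortion bounds for a different lift, which integrates over all orthonormal frames of a suitable size.

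The shortest earlier approach that we know is polyhedral. Sverdlov, Davidson, Dym and Amir [9, Lemma 3.4] show that two nonnegative piecewise linear functions on a compact polytope are comparable if they have the same zeros. Tsoukanis [10, Theorem 1.2] uses this lemma to show that continuous, positively homogeneous, piecewise linear invariants of finite groups are bi-Lipschitz once they separate orbits. He also gives a second proof, showing that the infimum defining the optimal lower constant is attained. A lifting embedding need not be piecewise linear, but the method can be adapted to it. One would replace $f$ by the orbit distance, pass to $\ell^1$ norms, subdivide a cube into polytopes on which both sides are affine, apply the comparison lemma, and rescale.

For lifting embeddings, the polyhedral geometry can be omitted altogether. The distance between two embedded points is comparable to a *minimum* of finitely many expressions $\|T(X,Y)\|$ with $T$ linear. Hence every pair in $\ker T$ has equal images, and we never need to describe the region in which a given $T$ attains the minimum. Projecting $(X,Y)$ onto $\ker T$ moves it by at most a constant times $\|T(X,Y)\|$. By injectivity, the two projected points lie in one orbit, and this gives the lower bound.

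The ingredients have precedents. Fixing the minimizing group elements generalizes the use of sign patterns in [2,3]. Linear maps of the pair $(X,Y)$ indexed by tuples of permutations appear in [4], where their ranges are used for dimension reduction. Bounding the distance to a kernel by a residual is the elementary, equations-only case of Hoffman's error bound [11]. The simplification consists in applying this bound to the whole kernel, with both points allowed to move.

### 1.1. Contributions

Theorems 1–3 are numbered as their counterparts in [1].

1. **Stability.** Our main contribution is a self-contained proof of Theorem 3 at full strength. It covers real and complex spaces, every finite group, every bi-Lipschitz base map and every finite union of subspaces. The lower bound is the combination of three inequalities, (6)–(8).
2. **Orbit separation.** As a supplement, we prove a stronger form of Theorem 2 by counting dimensions of linear subspaces. We also include a brief proof of Theorem 1. That proof is a variant of the dimension count in [1,12], and we claim no new idea for it.

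### 1.2. Notations

All vector spaces are finite-dimensional inner product spaces over $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $C_{\mathbb F}=\dim_{\mathbb R}\mathbb F$. Sums and products of spaces are orthogonal, so $\|(X,Y)\|^2=\|X\|^2+\|Y\|^2$. The operator norm is $\|\cdot\|_{\mathrm{op}}$, and "almost every" refers to Lebesgue measure.

If every nonzero singular value of a linear map $T$ is at least $\sigma>0$, then diagonalizing $T^*T$ gives

$$\|Tw\|\ge\sigma\|w\|\qquad\text{for all } w\in(\ker T)^\perp. \tag{1}$$

### 1.3. Outline

Section 2 recalls the framework and Section 3 states the results. Section 4 proves the orbit separation theorems. Section 5 proves the main theorem and is independent of Section 4. Section 6 discusses the scope of the argument.

## 2. Lifting Framework: Construction and Examples

When a finite group $G$ acts on a space by linear isometries, we write

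$$d(X,Y)=\min_{g\in G}\|X-gY\|$$

for the distance between the orbits of $X$ and $Y$. As in [1], properties of an invariant map $F$ refer to the orbit space. Thus $F$ is *injective on* $\mathcal M$ if $X,Y\in\mathcal M$ and $F(X)=F(Y)$ imply $X=hY$ for some $h\in G$. It is *bi-Lipschitz on* $\mathcal M$, with constants $0<a\le b<\infty$, if

$$a\,d(X,Y)\le\|F(X)-F(Y)\|\le b\,d(X,Y)\qquad\text{for all }X,Y\in\mathcal M.$$

When $\mathcal M$ is not named, it is the whole space.

### 2.1. A Motivating Example: Real Phase Retrieval

Let $G=\{\pm1\}$ act on $\mathbb R^n$, and let $F(x)=(|\langle\alpha^{(j)},x\rangle|)_{j=1}^N$. Since $\big||u|-|v|\big|=\min_{\varepsilon=\pm1}|u-\varepsilon v|$ for real $u,v$, we have

$$\|F(x)-F(y)\|^2=\min_{\varepsilon\in\{\pm1\}^N}\ \sum_{j=1}^N\langle\alpha^{(j)},x-\varepsilon_jy\rangle^2.$$

Each sign pattern defines a linear system in the pair $(x,y)$, and every solution of that system satisfies $F(x)=F(y)$. General lifts share this property.

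### 2.2. The General Lifting Construction

The construction is from [1, Section 2.2]. Let a finite group $G$ act by linear isometries on $\mathcal V_1,\dots,\mathcal V_L$, which need not be irreducible, and hence on

$$\mathcal V=\bigoplus_{\ell=1}^L\mathcal V_\ell^{\oplus n_\ell}\qquad\text{and}\qquad\widehat{\mathcal V}=\bigoplus_{\ell=1}^L\mathcal V_\ell .$$

Let $f$ be an invariant map from $\widehat{\mathcal V}$ to a Euclidean space. The triple $(G,\mathcal V,f)$ is called a *basic lifting structure*.

After choosing orthonormal bases, write $X\in\mathcal V$ as a tuple of matrices $(X_1,\dots,X_L)$, where $X_\ell$ has $n_\ell$ columns in $\mathcal V_\ell$. A parameter $\alpha=(\alpha_1,\dots,\alpha_L)\in\bigoplus_\ell\mathbb F^{n_\ell}$ defines a linear map

$$\Pi_\alpha:\mathcal V\to\widehat{\mathcal V},\qquad \Pi_\alpha X=(X_1\alpha_1,\dots,X_L\alpha_L),$$

which commutes with the action of $G$. Given parameters $\alpha^{(1)},\dots,\alpha^{(N)}$, put $\Pi_j=\Pi_{\alpha^{(j)}}$. The *lifting map* is the invariant map

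$$F(X)=\big(f(\Pi_1X),\dots,f(\Pi_NX)\big). \tag{2}$$

For $\mathbf g=(g_1,\dots,g_N)\in G^N$, we define a linear map on $\mathcal V\times\mathcal V$ by

$$T_{\mathbf g}(X,Y)=\big(\Pi_jX-g_j\Pi_jY\big)_{j=1}^N=\big(\Pi_j(X-g_jY)\big)_{j=1}^N. \tag{3}$$

The invariance of $f$ gives

$$T_{\mathbf g}(X,Y)=0\ \text{ for some }\mathbf g\in G^N\quad\Longrightarrow\quad F(X)=F(Y). \tag{4}$$

If $f$ is injective, the converse of (4) also holds.

### 2.3. Connections to Related Problems

Three of the examples in [1] have a finite group and a bi-Lipschitz base map.

**Example 1** (Real phase retrieval). Section 2.1 is the case $\widehat{\mathcal V}=\mathbb R$ and $f(u)=|u|$.

**Example 2** (Multisets). Let $S_m$ permute the rows of matrices in $\mathbb R^{m\times n}$, and let $f$ sort the coordinates of a vector in $\mathbb R^m$. The rearrangement inequality gives $\|f(u)-f(v)\|=d(u,v)$.

**Example 3** (Cyclic groups). Let the $r$-th roots of unity act on $\mathbb C^n$ by multiplication. The map $f(z)=z^r/|z|^{r-1}$, with $f(0)=0$, is bi-Lipschitz on $\widehat{\mathcal V}=\mathbb C$ [13, Example 18].

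## 3. Orbit Separation and Bi-Lipschitz Stability

From now on, $(G,\mathcal V,f)$ is a basic lifting structure with $G$ finite, and $F$ is given by (2).

### 3.1. Orbit Separation for Finite Groups

**Theorem 1.** *Suppose that $f$ is injective, $\mathcal M\subseteq\mathcal V$ is semi-algebraic in real coordinates, and $C_{\mathbb F}N>2\dim_{\mathbb R}\mathcal M$. Then almost every choice of parameters makes $F$ injective on $\mathcal M$.*

**Theorem 2.** *Suppose that $f$ is injective. Almost every choice of parameters makes $F$ injective on $\mathcal M$ in each of the following cases:*

*(i) $\mathcal M$ is a finite union of linear subspaces of $\mathbb F$-dimension at most $s$, and $N\ge2s$;*

*(ii) $\mathcal M=\mathcal V=(\mathbb F^m)^{\oplus n}$, $\widehat{\mathcal V}=\mathbb F^m$, and $N\ge mn+n$.*

**Remark 1.** In [1], case (ii) is proved for semi-algebraic $f$ and $N\ge mn+m+n$. For real sparse phase retrieval, the bound $2s$ is due to Wang and Xu [14]. For Example 2 on the whole space, the better bound $m(n-1)+1$ is known [15].

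### 3.2. Bi-Lipschitz Stability for Finite Groups

Let $\mathcal M=\bigcup_{i=1}^M\mathcal L_i$ be a finite union of linear subspaces of $\mathcal V$. Let $\sigma$ be the smallest nonzero singular value that occurs among the restrictions

$$T_{\mathbf g}\big|_{\mathcal L_i\times\mathcal L_k},\qquad \mathbf g\in G^N,\quad 1\le i,k\le M.$$

If all these maps vanish, set $\sigma=1$. There are finitely many of them, so $\sigma>0$.

**Theorem 3** (Main theorem). *Suppose that $f$ is bi-Lipschitz with constants $a_f,b_f$, and that $F$ is injective on $\mathcal M=\bigcup_{i=1}^M\mathcal L_i$. Then $F$ is bi-Lipschitz on $\mathcal M$. More precisely, for all $X,Y\in\mathcal M$,*

$$\frac{a_f\,\sigma}{\sqrt2}\,d(X,Y)\ \le\ \|F(X)-F(Y)\|\ \le\ b_f\Big(\sum_{j=1}^N\|\Pi_j\|_{\mathrm{op}}^2\Big)^{1/2}d(X,Y).$$

For $G$-invariant $\mathcal M$, the first assertion is [1, Theorem 3].

The vectors or matrices with at most $s$ nonzero entries form a finite union of subspaces of dimension at most $s$. Theorems 2 and 3 therefore give the following statement, which contains [1, Corollaries 1–5].

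**Corollary 1.** *For almost every choice of parameters, $F$ is bi-Lipschitz*

- *on the inputs with at most $s$ nonzero entries in Examples 1 and 2, if $N\ge2s$;*
- *on $\mathbb R^{m\times n}$ in Example 2, if $N\ge mn+n$;*
- *on $\mathbb C^n$ in Example 3, if $N\ge2n$.*

## 4. Proofs of Theorem 1 and Theorem 2

### 4.1. Proof of Theorem 1

We use standard facts about semi-algebraic sets [16, Sections 2.2 and 2.8]. Dimension is monotone under inclusion and additive under products. The image of a semi-algebraic set under a semi-algebraic map is semi-algebraic and has no larger dimension. A semi-algebraic subset of $\mathbb R^q$ of dimension less than $q$ lies in a proper algebraic set, and so is null.

**Proof.** Put $p=\sum_\ell n_\ell$. Suppose that $F$ is not injective on $\mathcal M$. By the converse of (4), there are $X,Y\in\mathcal M$ and $\mathbf g\in G^N$ such that, for every $j$, the element $Z^{(j)}=X-g_jY$ is nonzero and $\Pi_jZ^{(j)}=0$.

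Select a nonzero matrix entry of each $Z^{(j)}$. The row containing it gives a scalar equation, which expresses one coordinate of $\alpha^{(j)}$ as a rational function of $X$, $Y$ and the other $p-1$ coordinates. Thus the parameter tuple lies in the image of a rational map, defined on the subset of $\mathcal M^2\times\mathbb F^{N(p-1)}$ where the selected entries are nonzero. This image has real dimension at most

$$2\dim_{\mathbb R}\mathcal M+C_{\mathbb F}N(p-1)<C_{\mathbb F}Np,$$

so it is null in $\mathbb F^{Np}$. There are only finitely many such maps, one for each choice of $\mathbf g$ and of the positions of the selected entries. $\square$

### 4.2. Proof of Theorem 2

We use the familiar device of cutting down a solution space by one generic equation at a time.

**Proof.** Write $\mathcal M$ as a finite union of subspaces $\mathcal L_i$ as in (i), or as the single subspace $\mathcal V$ in (ii). Fix $i,k$ and $\mathbf g\in G^N$, and define

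$$K_0=\mathcal L_i\times\mathcal L_k,\qquad K_j=\{(X,Y)\in K_{j-1}:\Pi_j(X-g_jY)=0\}.$$

There are finitely many choices of $(i,k,\mathbf g)$. By the converse of (4), it suffices to show that, for almost every parameter tuple, each pair in $K_N$ lies in a single orbit.

We claim that, for almost every tuple and every $1\le j\le N$,

$$X=g_jY\ \text{ for all }(X,Y)\in K_{j-1},\qquad\text{or}\qquad\dim_{\mathbb F}K_j<\dim_{\mathbb F}K_{j-1}. \tag{5}$$

Fix the first $j-1$ parameters, which determine $K_{j-1}$, and suppose that some $(X,Y)\in K_{j-1}$ has $X\ne g_jY$. This pair belongs to $K_j$ only when $\alpha^{(j)}$ lies in the kernel of the nonzero linear map $\alpha\mapsto\Pi_\alpha(X-g_jY)$, which is a null set. Both alternatives in (5) are rank conditions on matrices depending polynomially on the parameters, so they define Borel sets. Fubini's theorem proves the claim.

If the first alternative holds for some $j$, we are done because $K_N\subseteq K_{j-1}$. Otherwise the dimension drops at every step. In case (i), this gives $\dim_{\mathbb F}K_N\le2s-N\le0$. In case (ii), we may discard a further null set and assume that $\alpha^{(1)},\dots,\alpha^{(n)}$ form a basis of $\mathbb F^n$. The equations $X\alpha^{(j)}=g_jY\alpha^{(j)}$ for $j\le n$ then determine $X$ from $Y$. Hence $\dim_{\mathbb F}K_n\le mn$, and $\dim_{\mathbb F}K_N\le mn-(N-n)\le0$. In both cases $K_N=\{(0,0)\}$. $\square$

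## 5. Proof of Theorem 3

### 5.1. Lipschitz Property

Choose $h\in G$ with $\|X-hY\|=d(X,Y)$. For each $j$,

$$\|f(\Pi_jX)-f(\Pi_jY)\|\le b_f\|\Pi_j(X-hY)\|\le b_f\|\Pi_j\|_{\mathrm{op}}\,d(X,Y).$$

Squaring and summing over $j$ gives the upper bound.

### 5.2. Lower Lipschitz Property

Let $X\in\mathcal L_i$ and $Y\in\mathcal L_k$. For each $j$, choose $g_j\in G$ with $\|\Pi_jX-g_j\Pi_jY\|=d(\Pi_jX,\Pi_jY)$, and let $T$ be the restriction of $T_{\mathbf g}$ to $\mathcal L_i\times\mathcal L_k$. The lower bound for $f$ gives

$$\|F(X)-F(Y)\|\ge a_f\Big(\sum_{j=1}^Nd(\Pi_jX,\Pi_jY)^2\Big)^{1/2}=a_f\|T(X,Y)\|. \tag{6}$$

Let $(X_0,Y_0)\in\mathcal L_i\times\mathcal L_k$ be the orthogonal projection of $(X,Y)$ onto $\ker T$. By (1),

$$\|T(X,Y)\|=\|T(X-X_0,\,Y-Y_0)\|\ge\sigma\,\|(X-X_0,\,Y-Y_0)\|. \tag{7}$$

The points $X_0,Y_0$ lie in $\mathcal M$, and $F(X_0)=F(Y_0)$ by (4). Injectivity on $\mathcal M$ gives $X_0=hY_0$ for some $h\in G$. Then $X-hY=(X-X_0)-h(Y-Y_0)$, and since $h$ is an isometry,

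$$d(X,Y)\le\|X-X_0\|+\|Y-Y_0\|\le\sqrt2\,\|(X-X_0,\,Y-Y_0)\|. \tag{8}$$

Combining (6), (7) and (8) yields $\|F(X)-F(Y)\|\ge(a_f\sigma/\sqrt2)\,d(X,Y)$. $\square$

## 6. Conclusions and Discussion

The stability theorem for lifting embeddings reduces to the fact that a linear map is bounded below on the orthogonal complement of its kernel. Unions of subspaces cost no extra work, because the projection keeps each point in its own subspace. Section 5 uses only the linearity and equivariance of the maps $\Pi_j$, so it applies to any finite family of equivariant linear maps.

The factor $1/\sqrt2$ cannot be increased in general. Take $G$ trivial, $f$ the identity and $\mathcal M=\mathcal V\neq\{0\}$. An injective $F$ is then linear, and $\sigma/\sqrt2$ is its least singular value. For other lifts the bound need not be optimal, and evaluating it directly involves $M^2|G|^N$ linear maps.

The argument has two limits. First, it relies on (4) holding on the whole kernel. For a general piecewise linear invariant, a linear formula is valid only on its own cone, so our proof does not replace the results of [9,10] for that class. Second, it needs $\sigma>0$. For an infinite compact group, the nonzero singular values of $T_{\mathbf g}$ can tend to zero near a tuple $\mathbf g$ at which the rank drops. The extension to such groups, raised in [1, Section 6], is not settled here.

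## References

1. Chen, G. A lifting framework for constructing group-invariant embeddings. *Preprints* **2026**, doi:10.20944/preprints202604.0336.v1.
2. Bandeira, A.S.; Cahill, J.; Mixon, D.G.; Nelson, A.A. Saving phase: Injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.* **2014**, *37*, 106–125.
3. Balan, R.; Wang, Y. Invertibility and robustness of phaseless reconstruction. *Appl. Comput. Harmon. Anal.* **2015**, *38*, 469–488.
4. Balan, R.; Haghani, N.; Singh, M. Permutation-invariant representations with applications to graph deep learning. *Appl. Comput. Harmon. Anal.* **2025**, *79*, 101798.
5. Balan, R.; Tsoukanis, E. G-invariant representations using coorbits: Bi-Lipschitz properties. arXiv:2308.11784, **2023**.
6. Balan, R.; Tsoukanis, E.; Wellershoff, M. Stability of sorting based embeddings. arXiv:2410.05446, **2024**.
7. Amir, T.; Bendory, T.; Dym, N.; Edidin, D. The stability of generalized phase retrieval problem over compact groups. arXiv:2505.04190, **2025**.
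8. Anderson, C. Bilipschitz polarization of orthogonal quotients. arXiv:2612.00493, **2026**.
9. Sverdlov, Y.; Davidson, Y.; Dym, N.; Amir, T. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, **2024**.
10. Tsoukanis, E. Distortion of random max filters over reflection groups. arXiv:2611.00305, **2026**.
11. Hoffman, A.J. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 263–265.
12. Dym, N.; Gortler, S.J. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* **2025**, *25*, 375–415.
13. Cahill, J.; Iverson, J.W.; Mixon, D.G. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.* **2024**, *72*, 101669.
14. Wang, Y.; Xu, Z. Phase retrieval for sparse signals. *Appl. Comput. Harmon. Anal.* **2014**, *37*, 531–544.
15. Dym, N.; Wellershoff, M.; Tsoukanis, E.; Levy, D.; Balan, R. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, **2025**.
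16. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
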